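# Minimax Relative Regret for the Sharpe Ratio under Convex Uncertainty: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the pair $(a,B)$ ranges over a convex compact set, a theorem of Kim and Boyd gives the design $x\in\mathbb R^n$ with the best worst-case ratio $x^Ta/\sqrt{x^TBx}$ from one convex program. We study the design that gives up the smallest fraction of the ratio attainable under the true model. We assume that some design has positive mean under every model, and we count the convex or quasi-convex programs solved over the uncertainty set and the design cone.

For unconstrained designs, the best approximation factor that a randomized method can attain with polynomially many programs is of order $\sqrt{n/\log n}$. For an arbitrary cone, it lies between orders $n/\log n$ and $n$. The upper bounds allow an arbitrarily small additive error, and their cost is polylogarithmic in this error and in the conditioning. When the sets are presented by polynomial-time linear optimization routines, the respective factors $n^{1/4-\epsilon}$ and $n^{1/2-\epsilon}$ cannot be attained in polynomial time unless NP = RP. For product uncertainty sets we also prove an approximate minimax theorem, with a least-favorable pair of models.

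**Key words.** minimax regret, robust optimization, maximin efficiency, oracle complexity

**AMS subject classifications.** 90C47, 90C32, 90C60, 68Q17

## 1. Introduction

The Fisher discriminant ratio, the signal-to-noise ratio of a linear filter, and the Sharpe ratio of a portfolio are all determined by the function

$$f(x,u)=\frac{x^Ta}{\|x\|_B},\qquad u=(a,B),\qquad \|x\|_B=\sqrt{x^TBx}.$$

We call $x$ a *design* and $u$ a *model*. Throughout, $n\ge2$ and the models range over a convex compact set $\mathcal U\subseteq\mathbb R^n\times\mathbb S^n_{++}$. The designs range over a set $\mathcal X\subseteq\mathbb R^n\setminus\{0\}$ such that $\mathcal X\cup\{0\}$ is a closed convex cone. We say that they are *unconstrained* if $\mathcal X=\mathbb R^n\setminus\{0\}$. We assume that

$$\text{some }\bar x\in\mathcal X\text{ satisfies }\bar x^Ta>0\text{ for all }(a,B)\in\mathcal U. \tag{1}$$

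In this setting Kim and Boyd [17] proved that $f$ has a saddle point and that one convex program finds it. The design that is optimal for the least-favorable model then maximizes the worst-case value of $f$.

This guarantee says little about the other models. In the example of section 4, the saddle-point design obtains 1% of the attainable ratio under one model, while another design obtains more than 99.99% under every model. One would like to find such a design whenever it exists. We determine how nearly this can be done by convex optimization.

**The regret problem.** Let $s(u)=\max_{x\in\mathcal X}f(x,u)$, which is continuous and positive on $\mathcal U$. The *efficiency* and the *relative regret* of a design are

$$E(x,u)=f(x,u)/s(u),\qquad r(x,u)=1-E(x,u).$$

Our problem is

$$\begin{array}{ll}\text{minimize}& R(x)=\max_{u\in\mathcal U}r(x,u)\\ \text{subject to}& x\in\mathcal X.\end{array} \tag{2}$$

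By homogeneity and compactness it has a solution $x^\star$. Its optimal value $R^\star$ is less than one, by (1).

One case is easy. If $B$ is known and the designs are unconstrained, then $E(x,u)$ is the cosine of the angle between $x$ and $B^{-1}a$ in the inner product defined by $B$. All the vectors $B^{-1}a$ lie within angle $\arccos(1-R^\star)$ of $x^\star$, and hence within twice that angle of each other. Any one of them therefore has $R\le4R^\star$. We will see that no constant factor is possible once either assumption is dropped.

**Minimax properties.** A single model cannot be least favorable for (2), because its own optimal design has no regret. The natural substitute is a pair of models. Put

$$E_2=\inf_{u_1,u_2\in\mathcal U}\ \max_{x\in\mathcal X}\ \min\{E(x,u_1),E(x,u_2)\}.$$

**PROPOSITION 1.** *Suppose that $\mathcal U$ is the product of a convex compact set of means and a convex compact set of covariances. Then*

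$$E_2^{\lceil\log_2(n+1)\rceil}\le 1-R^\star\le E_2 .$$

All proofs are in the appendix. The exponent is sharp to within one. Indeed, for unconstrained designs, $B=I$, and $a$ in the unit simplex, we have $E_2=2^{-1/2}$ and $1-R^\star=n^{-1/2}=E_2^{\log_2n}$.

**Computational results.** We allow a method to solve any quasi-convex program over either of the two sets. A *call* names $\mathcal U$ or $\mathcal X\cup\{0\}$, a compact convex set $\mathcal D$, and a continuous quasi-convex function on $\mathcal D$. The answer is an arbitrary exact minimizer over the intersection of $\mathcal D$ with the named set, or a report that the intersection is empty. Other computations use real arithmetic.

The method is given $\bar x$ and a number $\kappa\ge2$ such that

$$\|a\|\le\kappa,\qquad I\preceq B\preceq\kappa^2I,\qquad s(u)\ge1\qquad\text{for all }u\in\mathcal U, \tag{3}$$

and such that the part of $\mathcal X\cup\{0\}$ in the unit ball contains a ball of radius $1/\kappa$. Such a $\kappa$ exists after we restrict to the span of $\mathcal X$ and rescale $a$ and $B$. Neither operation changes any efficiency.

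**THEOREM 1.** *There is an absolute constant $C$ such that the following hold for $0<\eta<1/2$.*

(i) *For any cone, a deterministic method finds $x\in\mathcal X$ with*
$$R(x)\le Cn\,(R^\star+\eta).$$
*The number of calls and arithmetic operations is polynomial in $n$ and $\log(\kappa/\eta)$.*

(ii) *For unconstrained designs and any $1\le k\le n$, a randomized method finds, with probability at least $0.99$, a design with*
$$R(x)\le C\sqrt{n/k}\,(R^\star+\eta).$$
*The number of calls, arithmetic operations, and Gaussian samples is at most $e^k$ times a polynomial in $n$ and $\log(\kappa/\eta)$.*

The mean and covariance may be coupled in any convex way. Taking $k$ of order $\log n$ in (ii) gives the factor $O(\sqrt{n/\log n})$ at polynomial cost.

Both methods examine a trial design at a small set of models. They either find a model that yields a cutting plane, or they find only small regrets. In the second case, the existence of $x^\star$ and the convexity of $\mathcal U$ imply that the trial design is also good at the models that were not examined.

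The next theorem shows that (ii) has the right order, and that (i) is within a logarithm of it.

**THEOREM 2.** *Let $0<\tau\le1/10$ and $0<\zeta<1$, and suppose that*

$$4(nN+1)\le\exp\big((n-1)\tau^2/2\big). \tag{4}$$

*Consider any randomized method that learns about the instance through at most $N$ calls.*

(i) *There is an instance with unconstrained designs, a known mean, and $R^\star\le8\tau$ on which, with probability at least $1/2$, the method fails to return a design with $R<1-\zeta$.*

(ii) *There is an instance with a cone constraint, a known covariance, and $R^\star\le3\tau^2$ on which, with probability at least $1/2$, the method fails to return a design in $\mathcal X$ with $R<2/5$.*

*In both cases $\kappa$ is bounded by a polynomial in $1/\tau$ and $1/\zeta$.*

For $n\le N\le e^{cn}$, with $c$ a small absolute constant, we can take $\tau$ of order $\sqrt{(\log N)/n}$. The resulting lower bounds on the approximation factor have orders $\sqrt{n/\log N}$ and $n/\log N$.

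The unconstrained problem therefore has a threshold at $R^\star$ of order $\sqrt{(\log n)/n}$. A sufficiently large constant factor below it, polynomially many calls find a design that is 99% efficient under every model. A sufficiently large constant factor above it, they cannot guarantee 1%.

A weaker form of this obstruction remains when the method can read a description of the sets. We say that an instance is *given by routines* if the input includes a polynomial-time routine that maximizes rational linear functions over $\mathcal U$ to any requested number of bits. A cone constraint is given by such a routine for a compact base of the cone.

**THEOREM 3.** *Fix $\epsilon>0$ and suppose that $\mathrm{NP}\ne\mathrm{RP}$. For instances given by routines, no randomized polynomial-time algorithm guarantees, with probability $2/3$, a design with $R\le\alpha R^\star+1/10$. Here $\alpha=n^{1/4-\epsilon}$ for unconstrained designs, and $\alpha=n^{1/2-\epsilon}$ for general cones.*

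**Earlier work.** The regret criterion is due to Savage [22]. Its relative form appears in statistics as maximin efficiency [10] and in discrete optimization as relative robustness [18]. Eldar and Merhav [9] use regret in linear estimation.

The closest work is that of Hauser, Krishnamurthy, and Tütüncü [13], on the additive regret of mean-variance and Sharpe ratio portfolios. They treat polytopes given by their vertices exactly and derive tractable approximations for ellipsoids. For linear objectives, the midpoint of an interval uncertainty set gives a factor of two [15], and hardness results appear in [7, 19, 24]. We know of no earlier approximation guarantee for (2) under general convex uncertainty.

Estimating the radius of a convex body is hard in oracle models [3, 5]. That does not make a good center hard to find, as the factor of four above shows. We do borrow from this literature the idea of hiding a distant vertex in a random direction. The use of list decoding to turn an oracle lower bound into a complexity-theoretic one is due to Dobzinski and Vondrák [8]. Our methods use barycentric spanners [1] and the optimality condition for determinant maximization [16]. Proposition 1 uses a halving argument familiar from the theory of approximately convex functions [14].

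**Outline of the paper.** Section 2 interprets regret in terms of sample size. Sections 3–5 state the consequences for discriminant analysis, filtering, and portfolio selection. Section 6 lists what remains open.

## 2. A probabilistic interpretation

Let $\bar z$ be the average of $m$ independent samples from $\mathcal N(a,B)$. Then

$$\mathbf{Prob}(x^T\bar z\ge0)=\Phi\big(\sqrt m\,f(x,u)\big),$$

where $\Phi$ is the standard normal distribution function. A design with efficiency $E>0$ thus needs $m/E^2$ samples to match the best design for the true model with $m$ samples.

Problem (2) minimizes the largest such increase in sample size. By Proposition 1, for product uncertainty sets, if every two models can be served at an increase by a factor $\rho$, then all models can be served at an increase by the factor $\rho^{\lceil\log_2(n+1)\rceil}$.

## 3. Fisher discriminant analysis

Consider two classes with means $\mu_\pm$ and covariances $\Sigma_\pm\succ0$. Suppose that these range over a convex compact set in which the two means never coincide. Put $a=\mu_+-\mu_-$ and $B=\Sigma_++\Sigma_-$. Strict separation of the possible vectors $a$ from the origin gives (1).

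A discriminant with $R(x)<1$ retains at least the fraction $(1-R(x))^2$ of the best Fisher ratio under every model. If the covariances are known, any nominal discriminant is within a factor of four of the minimax regret. If they are uncertain, Theorems 1(ii) and 2(i) show that the best general factor with polynomially many calls has order $\sqrt{n/\log n}$.

## 4. Matched filtering

Let $a$ be a real steering vector and $B$ the noise covariance. Then $E(x,u)^2$ is the usual loss factor in signal-to-noise ratio [20]. In the instances of Theorem 2(i) the steering vector is known exactly, and one filter loses only $O(\sqrt{(\log n)/n})$ dB under every covariance. A given method with polynomially many calls can nevertheless be made to lose any prescribed number of decibels.

A small example separates regret from worst-case performance. Take

$$a=(1,1),\qquad B=\operatorname{diag}(t,10^4),\qquad 10^{-8}\le t\le1.$$

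The least-favorable model has $t=1$, and its matched filter is $(1,10^{-4})$. Table 1 compares this filter with $(1,0)$.

TABLE 1. *Two filters under the same uncertainty.*

| Filter | Worst-case $f$ | Worst-case efficiency |
|---|---|---|
| $(1,10^{-4})$ | 1.00005 | 0.01000 |
| $(1,0)$ | 1.00000 | 0.99995 |

## 5. Portfolio selection

Let $\mathcal W$ be a convex compact set of portfolios with $\mathbf 1^Tw=1$, and let $\mathcal X$ consist of their positive multiples. If $a$ is the vector of mean excess returns and $B$ is the return covariance, then $f(w,u)$ is the Sharpe ratio. Problem (2) asks for the portfolio that secures the largest fraction of the tangency portfolio's Sharpe ratio under all models.

Suppose that some portfolio has positive mean excess return under every model. Then Theorem 1(i) applies to any such $\mathcal W$ and any convex compact set of moments. By Theorem 2(ii), constraints can make the problem hard even when the covariance is known. That lower bound concerns general cones, and we do not claim it for a particular constraint such as the prohibition of short sales.

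## 6. Conclusions

Under convex uncertainty, the worst-case ratio can be maximized with one convex program. Minimizing relative regret to within a constant factor can require exponentially many. With polynomially many programs, the best factor has order $\sqrt{n/\log n}$ for unconstrained designs, and order $n$, up to a logarithm, for general cones.

The constant in Theorem 1 is large, and we have not tried to reduce it. The exponents in Theorem 3 are half of those in Theorem 2. Our lower bounds do not cover sets described by explicit linear matrix inequalities of polynomial size. We also do not know whether Proposition 1 holds for coupled uncertainty.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

The upper bound is immediate, and it shows that $E_2>0$. Efficiency is unchanged when $a$ and $B$ are multiplied by separate positive numbers. In this proof we therefore regard all such multiples as models. Since $\mathcal U$ is a convex product, any positive combination of means, paired with any positive combination of covariances, is then a model.

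Put $\omega_u(x)=s(u)\|x\|_B$, so that $E(x,u)=x^Ta/\omega_u(x)$. The norm $\omega_u$ is positively homogeneous in $a$ and does not depend on the scale of $B$.

*Merging two models.* We claim that for any $u_1,u_2$ there is a model $u=(a_1+a_2,B)$ with

$$\omega_u\ge E_2(\omega_{u_1}+\omega_{u_2}). \tag{5}$$

Scale $B_i$ so that $s(u_i)=1$. Choose $y\in\mathcal X$ with efficiency at least $E_2$ under both models, and set

$$p_i=\|y\|_{B_i},\qquad B=(p_1+p_2)(B_1/p_1+B_2/p_2).$$

By the Cauchy–Schwarz inequality, $\|x\|_B\ge\|x\|_{B_1}+\|x\|_{B_2}$ for all $x$, with equality at $y$. Hence $s(u)\ge f(y,u)\ge E_2$, and (5) follows.

*Any $n+1$ models.* Let $L=\lceil\log_2(n+1)\rceil$ and $0<\gamma<E_2^L$. Suppose that no design has efficiency greater than $\gamma$ under all of $u_1,\dots,u_{n+1}$. The theorem of the alternative for convex inequalities [21, Theorem 21.1] gives weights $\lambda_i\ge0$, not all zero, such that

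$$\sum_i\lambda_ix^Ta_i\le\gamma\sum_i\lambda_i\omega_{u_i}(x)\qquad\text{for all }x\in\mathcal X.$$

Merge the models $(\lambda_ia_i,B_i)$ with $\lambda_i>0$ along a binary tree of depth at most $L$. By (5), the resulting model $u$ has $a=\sum_i\lambda_ia_i$ and $\omega_u\ge E_2^L\sum_i\lambda_i\omega_{u_i}$. Its optimal design satisfies $x^Ta=\omega_u(x)$, which contradicts the last display.

*All models.* Fix $u_0$. The sets

$$\{x\in\mathcal X\mid x^Ta_0=1,\ E(x,u_0)\ge\gamma,\ E(x,u)\ge\gamma\},\qquad u\in\mathcal U,$$

are compact and convex, and they lie in a hyperplane of dimension $n-1$. We have shown that any $n$ of them intersect. By Helly's theorem they all do, so $1-R^\star\ge\gamma$. Now let $\gamma$ increase to $E_2^L$. ∎

### A.2. Proof of Theorem 1

Fix a design $x$. For a model with $x^Ta>0$, write

$$\tilde B=\frac{B}{x^TBx},\qquad g_u=\frac{a}{x^Ta}-\tilde Bx .$$

The vector $g_u$ is the gradient of $\log f(\cdot,u)$ at $x$. As $B$ traverses a segment, $\tilde B$ traverses the segment between the normalized endpoints.

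For a second design $y$, put $\nu_u=\|y\|_{\tilde B}$, and let $\chi_u=x^T\tilde By/\nu_u$ be the cosine of the angle between $x$ and $y$. Direct substitution gives

$$g_u^Tx=0,\qquad g_u^Ty=\nu_u\left(\frac{f(y,u)}{f(x,u)}-\chi_u\right). \tag{6}$$

**LEMMA 1.** *If $r(x,u)\le\delta$ and $r(y,u)\le\delta$, where $\delta\le1/2$, then $\chi_u\ge1-4\delta$ and $|g_u^Ty|\le6\delta\nu_u$.*

*Proof.* The vector $z=x/\|x\|_B+y/\|y\|_B$ lies in $\mathcal X\cup\{0\}$, so

$$2(1-\delta)s(u)\le z^Ta\le s(u)\|z\|_B=s(u)\sqrt{2+2\chi_u}.$$

This gives the first bound. The second follows from (6), because $f(y,u)/f(x,u)$ lies in $[1-\delta,1+2\delta]$. ∎

The next lemma shows that large regret is visible in the gradient at some model. Its proof uses the convexity of $\mathcal U$ to keep $\nu_u$ close to one.

**LEMMA 2.** *Let $x^Ta>0$ on $\mathcal U$, and let $0<2\delta\le\varepsilon\le1/100$. Suppose that $R(y)\le\delta$ and $R(x)\ge\varepsilon$. Suppose also that $r(x,u_0)\le\delta$ and $\nu_{u_0}=1$ for some $u_0\in\mathcal U$. Then some $u\in\mathcal U$ satisfies*

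$$g_u^T(y-x)\ge\varepsilon/4,\qquad \|y-x\|_{\tilde B}\le10\sqrt\varepsilon. \tag{7}$$

*Proof.* Move along a segment from $u_0$ toward a model at which $x$ has regret at least $\varepsilon$. Let $u$ be the first point with $r(x,u)=\varepsilon$. By Lemma 1, the cosine is at least $1-4\varepsilon$ on the whole segment $[u_0,u]$.

Write $\nu=\nu_u$. The segment contains a model with normalized covariance $(\tilde B_0+\tilde B)/2$. At that model the cosine is at most $(1+\nu)/\sqrt{2(1+\nu^2)}$. Squaring and subtracting from one gives

$$\frac{(1-\nu)^2}{1+\nu^2}\le16\varepsilon<\frac15 .$$

Thus $1/2<\nu<2$ and $(1-\nu)^2\le80\varepsilon$. It follows that

$$\|y-x\|_{\tilde B}^2=(1-\nu)^2+2\nu(1-\chi_u)\le96\varepsilon.$$

Finally, (6) gives

$$g_u^T(y-x)\ge\frac12\left(\frac{1-\delta}{1-\varepsilon}-1\right)\ge\frac\varepsilon4.\qquad∎$$

We next recall the barycentric spanner construction of [1], in a form that permits approximate optimization.

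**LEMMA 3.** *Let $G\subseteq\mathbb R^m$ be nonempty and bounded, and let $K\ge1$. Suppose that a routine, given $z$, returns $g\in G$ with $K|z^Tg|\ge\sup_{g'\in G}|z^Tg'|$. With $O(m^2\log(2Km))$ uses of the routine, one can find $d\le m$ elements of $G$ such that every element of $G$ is a linear combination of them with coefficients in $[-2K,2K]$.*

*Proof.* Given $g_1,\dots,g_{i-1}$, apply the routine to a basis of their orthogonal complement. If every value is zero, these vectors span $G$ and we stop. Otherwise we obtain $z_i$ and $g_i$, and we scale $z_i$ so that $z_i^Tg_i=1$.

Use $z_1^Tg,\dots,z_d^Tg$ as coordinates on the span of $G$. In these coordinates $G\subseteq[-K,K]^d$, and the chosen basis is triangular with determinant one. By Hadamard's inequality, no basis drawn from $G$ has absolute determinant above $(K\sqrt d)^d$.

Now apply the routine to each coefficient functional of the current basis. Whenever it finds a coefficient larger than two in absolute value, exchange the corresponding basis vector. Each exchange more than doubles the absolute determinant, so there are at most $d\log_2(K\sqrt d)$ exchanges. When none is found, all coefficients are at most $2K$ in absolute value. ∎

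From now on, $K=768$. We call $x\in\mathcal X$ *regular* if $\|x\|=1$ and $x^Ta\ge1/2$ on $\mathcal U$.

**LEMMA 4.** *Let $x$ be regular and $z\ne0$. Each of the functions*

$$u\mapsto|g_u^Tz|,\qquad u\mapsto t(u,z)=|g_u^Tz|/\|z\|_{\tilde B}$$

*can be maximized over $\mathcal U$ to within a factor $K$ with $O(\log^3\kappa)$ calls.*

*Proof.* We may take $\|z\|=1$. Define the linear map

$$\ell(u)=(x^Ta,\ z^Ta,\ x^TBx,\ z^TBx)$$

and the quadratic form $P(\ell)=\ell_2\ell_3-\ell_1\ell_4$. The two functions are $|P|/(\ell_1\ell_3)$ and $|P|/(\ell_1\sqrt{\ell_3\,z^TBz})$.

By (3), $\mathcal U$ is covered by $O(\log^3\kappa)$ convex cells on each of which $\ell_1$, $\ell_3$, and $z^TBz$ vary by at most a factor of two. On a cell, each denominator varies by at most a factor of four.

On each nonempty cell, apply Lemma 3 with exact optimization to the image of the cell under $\ell$. With a bounded number of calls, this gives at most four models $u_i$ in the cell such that every $\ell(u)$ equals $\sum_ic_i\ell(u_i)$ with $\sum_i|c_i|\le8$.

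Let $P_0$ be the largest value of $|P|$ at these models and their pairwise midpoints. The symmetric bilinear form of $P$ satisfies

$$P(\ell,\ell')=2P\big((\ell+\ell')/2\big)-\tfrac12P(\ell)-\tfrac12P(\ell').$$

Hence $|P|\le 8^2\cdot3P_0=192P_0$ on the cell. The best of the listed models and midpoints, over all cells, is therefore within a factor $4\cdot192=K$ of the maximum. ∎

We can now describe how a trial design is examined. For a finite set $\mathcal S\subseteq\mathcal U$, let $\hat R(x)=\max_{u\in\mathcal S}r(x,u)$. Evaluating it takes one call per model, since the minimum of $y^TBy-2y^Ta$ over $\mathcal X\cup\{0\}$ is $-s(u)^2$ and is attained with $\|y\|\le\kappa$.

**LEMMA 5.** *Let $x$ be regular, and fix $\delta>0$ with $\delta\ge R^\star$. Without knowing $\delta$, one can construct a finite set $\mathcal S$ such that*

$$\hat R(x)\le\delta\quad\Longrightarrow\quad R(x)\le C\alpha\delta, \tag{8}$$

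*where $C$ is an absolute constant, in each of the following cases.*

(i) *For any cone, $\alpha=n$. The construction is deterministic and uses $O(n^2\log n\,\log^3\kappa)$ calls.*

(ii) *For unconstrained designs, $\alpha=\sqrt{n/k}$ with $1\le k\le n$. For any positive integer $M$, the construction uses $O(M\log^3\kappa)$ calls, and (8) fails with probability at most $\exp(-Me^{-k}/16)$.*

*Proof.* In each case we choose $\varepsilon$ to be a constant multiple of $\alpha\delta$, and we show that $\hat R(x)\le\delta$ implies $R(x)\le100\varepsilon$. Since $R(x)<1$, we may assume that $\varepsilon\le1/100$.

(i) Apply Lemma 3 to $G=\{g_u\mid u\in\mathcal U\}$, using Lemma 4 as the routine. Let $\mathcal S$ consist of the models that generate the final basis, together with one arbitrary model. Set $\varepsilon=50Kn\delta$.

Suppose that $\hat R(x)\le\delta$. Let $y$ be the positive multiple of $x^\star$ with $\max_{u\in\mathcal S}\nu_u=1$, and let $u_0\in\mathcal S$ attain this maximum. Lemma 1 gives $|g_u^Ty|\le6\delta$ on $\mathcal S$. By the spanner property,

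$$|g_u^T(y-x)|=|g_u^Ty|\le12Kn\delta<\varepsilon/4\qquad\text{for all }u\in\mathcal U.$$

Lemma 2 now shows that $R(x)<\varepsilon$.

(ii) With one call, find a model $u_0$ that maximizes the quasi-concave function $(\det B)^{1/n}/x^TBx$. Then $\tilde B_0$ maximizes $\log\det$ over the convex set of normalized covariances. The first-order optimality condition is

$$\mathbf{Tr}(\tilde B_0^{-1}\tilde B)\le n\qquad\text{for all }u\in\mathcal U. \tag{9}$$

Draw $\xi_1,\dots,\xi_M$ independently from $\mathcal N(0,\tilde B_0^{-1})$. For each $j$, use Lemma 4 to find a model $u_j$ that maximizes $t(\cdot,\xi_j)$ to within a factor $K$. Let $\mathcal S=\{u_0,\dots,u_M\}$, and set

$$\varepsilon=(240K)^2\sqrt{n/k}\;\delta .$$

There is nothing to prove unless $r(x,u_0)\le\delta$ and $R(x)\ge\varepsilon$. In that case let $y$ be the positive multiple of $x^\star$ with $\nu_{u_0}=1$, and put $d=y-x$. Lemma 1 gives $\|d\|_{\tilde B_0}^2\le8\delta$. Lemma 2 gives a model $u$ that satisfies (7). Neither $d$ nor $u$ depends on the samples.

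Let $\xi\sim\mathcal N(0,\tilde B_0^{-1})$ and $\lambda=\sqrt{k/(8\delta)}$. By symmetry, $g_u^T\xi\ge0$ with probability at least $1/2$. By (9) and Markov's inequality, $\|\xi\|_{\tilde B}\le2\sqrt n$ with probability at least $3/4$. Thus, with probability at least $1/4$,

$$t(u,\xi+\lambda d)\ge\frac{\lambda\varepsilon/4}{2\sqrt n+10\lambda\sqrt\varepsilon}\ge\min\left\{\frac{\lambda\varepsilon}{16\sqrt n},\frac{\sqrt\varepsilon}{80}\right\}\ge3K\sqrt\delta .$$

The likelihood ratio of $\xi+\lambda d$ with respect to $\xi$ has second moment $\exp(\lambda^2\|d\|^2_{\tilde B_0})\le e^k$. The Cauchy–Schwarz inequality therefore gives

$$\mathbf{Prob}\big(t(u,\xi)\ge3K\sqrt\delta\big)\ge e^{-k}/16 .$$

Except with probability $\exp(-Me^{-k}/16)$, some $\xi_j$ lies in this event. For that $j$ we have $t(u_j,\xi_j)^2\ge9\delta$.

Because the designs are unconstrained, $s(u')^2=a'^TB'^{-1}a'$ for every model $u'=(a',B')$. Consequently,

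$$9\delta\le t(u_j,\xi_j)^2\le g_{u_j}^T\tilde B_j^{-1}g_{u_j}=E(x,u_j)^{-2}-1 .$$

If $r(x,u_j)\le\delta$, the right side is at most $(1-\delta)^{-2}-1\le6\delta$, a contradiction. Hence $\hat R(x)>\delta$, and (8) holds. ∎

*The method.* Run the central-cut ellipsoid method [11] from the ball of radius two about the origin, for

$$T=\big\lceil2n(n+1)\log(4\kappa^2/\eta)\big\rceil+1$$

steps. At a center $p$, keep the half-space $\{y\mid h^T(y-p)\ge0\}$, with $h$ chosen by the first rule that applies.

1. If $p\notin\mathcal X\cup\{0\}$, let $h$ be the projection of $p$ onto this cone, minus $p$.
2. Find a model $u$ that minimizes $p^Ta$. If $p^Ta\le0$, let $h=a$.
3. Put $x=p/\|p\|$. If $x^Ta<1/2$ for this model, let $h=g_u$.
4. Now $x$ is regular. Construct $\mathcal S$ by Lemma 5, and record $x$ and $\hat R(x)$. Let $h=g_u$ for a model $u\in\mathcal S$ that attains $\hat R(x)$.

Stop early if $h=0$. Return the recorded design with the smallest value of $\hat R$, or $\bar x$ if no design was recorded. In case (ii), use fresh samples at each step, with $M=\lceil16e^k\log(100T)\rceil$. The cost is as stated in the theorem.

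*Correctness.* Put $\delta=R^\star+\eta$. The output always has $R<1$, so we may assume that $\delta<1/2$.

Normalize $\|x^\star\|=1$. Let $\mathcal B$ be a ball of radius $1/\kappa$ contained in both $\mathcal X\cup\{0\}$ and the unit ball. Set $\mathcal T=x^\star+(\eta/2\kappa)\mathcal B$, a subset of $\mathcal X$. For $y\in\mathcal T$ and $u\in\mathcal U$, (3) gives

$$y^Ta\ge(1-R^\star-\eta/2)\,s(u)\|x^\star\|_B,\qquad \|y\|_B\le(1+\eta/2)\|x^\star\|_B .$$

Hence $R(y)\le\delta$ on $\mathcal T$.

Suppose that no design with $\hat R\le\delta$ is recorded. The cuts from rules 1 and 2 are nonzero and keep $\mathcal T$. In rule 3, (3) gives $r(x,u)>1/2>\delta$, and in rule 4 we have $r(x,u)>\delta$ by supposition. In both cases $f(y,u)>f(x,u)>0$ for $y\in\mathcal T$, so (6) gives $h^T(y-p)>0$.

The method therefore completes $T$ steps, and its last ellipsoid contains the ball $\mathcal T$, whose radius is $\eta/(2\kappa^2)$. But each step multiplies the volume by at most $\exp(-1/(2n+2))$, which contradicts the choice of $T$.

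Thus the output has $\hat R\le\delta$, and (8) gives the theorem. In case (ii), a union bound shows that (8) holds at all steps with probability at least $0.99$. ∎

### A.3. Proof of Theorem 2

Let $m=n-1$. For each part we construct a base instance and an instance for every unit vector $v\in\mathbb R^m$. We say that $z\in\mathbb R^m$ *reveals* $v$ if $z\ne0$ and $|z^Tv|\ge\tau\|z\|$.

In all instances $\bar x=(1,0)$. After a rescaling that does not depend on $v$, they satisfy the conditioning assumptions with $\kappa$ polynomial in $1/\tau$ and $1/\zeta$.

*The instances for* (i). Let $a=(1,0)$, and identify a covariance with a pair $(b,H)$ through

$$B=\begin{bmatrix}1&-b^T\\-b&H\end{bmatrix}.$$

The design $(1,w)$ has variance $V(w)=1-2b^Tw+w^THw$ and squared efficiency $\min V/V(w)$. Define

$$\mathcal U_0=\{(b,H)\mid\|b\|\le\sqrt{2\tau},\ \|H-2I\|_F\le1\},$$

$$u_v=(\beta v,\ 2I+vv^T/\tau),\qquad \beta=\sqrt{(1-\zeta^2/2)(2+1/\tau)},$$

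and $\mathcal U_v=\operatorname{conv}(\mathcal U_0\cup\{u_v\})$. Note that $\beta\tau\le\sqrt{2\tau}$. On $\mathcal U_0$ we have $I\preceq H\preceq3I$ and $\min V\ge1-2\tau$. At $u_v$ we have $\min V=\zeta^2/2$. All the covariances are therefore positive definite.

The minimizer of $V$ at $u_v$ is $w_v=\beta v/(2+1/\tau)$, and $\|w_v\|^2\le\tau$. On $\mathcal U_0$ it has $V(w_v)\le1+6\tau$. Hence the inequalities

$$V(w)\ge(1-8\tau)V(w_v)\qquad\text{for all }w$$

hold on $\mathcal U_0$ and at $u_v$. They are linear in $B$, so they hold on $\mathcal U_v$. This gives $R^\star\le8\tau$.

If $w$ does not reveal $v$, then at $u_v$,

$$V(w)\ge1-2\sqrt{2\tau}\,\|w\|+2\|w\|^2\ge1-\tau,$$

so $(1,w)$ has efficiency at most $\zeta$. A design whose first coordinate is not positive has efficiency at most zero. Thus the last $m$ coordinates of any design with $R<1-\zeta$ reveal $v$.

*The instances for* (ii). Let $B=\operatorname{diag}(1,\tau^2I)$, and identify the mean $a=(1,b)$ with $b$. Let $\mathcal U_0$ and $\mathcal W_0$ both be the ball of radius $\tau$ about the origin in $\mathbb R^m$. Define

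$$\mathcal U_v=\operatorname{conv}\big(\{b\in\mathcal U_0\mid|b^Tv|\le\tau^2\}\cup\{v\}\big),\qquad \mathcal W_v=\operatorname{conv}(\mathcal W_0\cup\{v\}).$$

The cones $\mathcal X_0$ and $\mathcal X_v$ consist of the positive multiples of $(1,w)$, with $w$ in $\mathcal W_0$ and $\mathcal W_v$, respectively.

For $b\in\mathcal U_v$ and $w\in\mathcal W_v$ we have $b^Tv\ge-\tau^2$ and $b^T(w-v)\le2\tau^2$, as one checks on the sets that generate the two convex hulls. Hence $s(u)\le1+b^Tv+2\tau^2$. The design $(1,v)$ therefore has efficiency at least

$$\frac{1-\tau^2}{(1+\tau^2)^{3/2}}\ge1-3\tau^2$$

under every model, so $R^\star\le3\tau^2$.

If $w\in\mathcal W_v$ does not reveal $v$, the efficiency of $(1,w)$ at $b=v$ is at most $(1+\tau)\sqrt{1+\tau^2}/2<3/5$. Thus the last $m$ coordinates of any feasible design with $R<2/5$ reveal $v$.

*What one call can reveal.* Fix a rule for answering calls on the base instance. We associate with each call at most $n$ *test vectors*, which do not depend on $v$. We show that if none of them reveals $v$, then the base answer is also correct for instance $v$.

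Let $\mathcal D'$ be the set of points of $\mathcal D$ whose objective value is strictly smaller than that of the base answer. If the base answer is that the intersection is empty, let $\mathcal D'=\mathcal D$. For calls on $\mathcal U$, restrict $\mathcal D'$ to the affine space of models parametrized above.

The set $\mathcal D'$ is convex and disjoint from the base set. Hence there is a nonzero linear functional $\varphi$ whose supremum $\sigma$ over the base set is finite, and which satisfies $\varphi\ge\sigma$ on $\mathcal D'$. This is trivially true when $\mathcal D'$ is empty.

Suppose that $\varphi<\sigma$ at the added point, which is $u_v$, $v$, or $(1,v)$. Then $\varphi<\sigma$ at every point of the new set that lies outside the base set. So the new set misses $\mathcal D'$, and the base answer remains correct provided that any returned point is still feasible. There are three cases.

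- In (i), up to an additive constant, $\varphi(b,H)=c^Tb+\mathbf{Tr}\,Z(H-2I)$ with $Z$ symmetric, and $\sigma=\sqrt{2\tau}\|c\|+\|Z\|_F$. The test vectors are $c$ and the rows of $Z$. If none reveals $v$, then $\varphi(u_v)\le\beta|c^Tv|+\|Zv\|/\tau<\sigma$.
- In (ii), for a call on $\mathcal U$, we have $\varphi(b)=c^Tb$ and $\sigma=\tau\|c\|$. The test vectors are $c$ and the returned point $b$, if there is one. If neither reveals $v$, then $\varphi(v)<\sigma$ and $|b^Tv|\le\tau^2$, so $b\in\mathcal U_v$.
- In (ii), for a call on the cone, $\sigma=0$ and $\varphi=(c_0,c)$ with $c_0\le-\tau\|c\|$. The test vector is $c$. If it does not reveal $v$, then $c_0+c^Tv<0$.

In (i), calls on the cone have the same answers in all instances.

*Conclusion.* Let the oracle for instance $v$ give the base answer whenever that answer is correct. Fix the random choices of the method and run it on the base instance. This produces at most $nN$ test vectors. Add to them the last $m$ coordinates of the output.

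Choose $v$ uniformly on the unit sphere. By the spherical cap bound [2, Lemma 2.2], a fixed vector reveals $v$ with probability at most $2e^{-m\tau^2/2}$. By (4), with probability at least $1/2$ none of our vectors reveals $v$. The method then follows the same course on instance $v$, and fails there. Averaging over its random choices gives a fixed $v$ for which it fails with probability at least $1/2$. ∎

### A.4. Proof of Theorem 3

We use two published results.

- *Unique solutions* [23]. If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every Boolean formula that has exactly one, then NP = RP.
- *Weighted list decoding* [12]. Let $q$ be prime, and let $W_{tj}$, for $t,j\in\mathbb F_q$, be nonnegative integers. In time polynomial in $q$ and $\sum W_{tj}$, one can list all polynomials $\pi$ of degree less than $d$, where $d\le q$, such that $\sum_tW_{t,\pi(t)}>\big(2d\sum W_{tj}^2\big)^{1/2}$.

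We may assume that $\epsilon<1/4$. Let a formula in $d$ variables, with $d$ large, have exactly one satisfying assignment. Choose a prime $q$ between $d^{1/\epsilon}$ and $2\lceil d^{1/\epsilon}\rceil$, and put

$$n=q^2+1,\qquad \tau=3\sqrt{d/q},\qquad \zeta=1/2.$$

Identify each assignment with the polynomial $\pi$ over $\mathbb F_q$ whose coefficients are its bits. Let $v_\pi\in\mathbb R^{q^2}$ be the unit vector with entries $q^{-1/2}$ at the positions $(t,\pi(t))$ and zeros elsewhere. Let $v$ correspond to the satisfying assignment.

*Any rational vector $z$ that reveals $v$ yields the assignment in polynomial time.* By trying both signs, we may suppose that $z^Tv\ge\tau\|z\|$. Put $W_{tj}=\lfloor q\max\{z_{tj},0\}/\|z\|\rfloor$. Then $\sum W_{tj}^2\le q^2$, while the satisfying polynomial has

$$\sum_tW_{t,\pi(t)}\ge q(\tau\sqrt q-1)\ge2q\sqrt d.$$

It therefore appears in the decoder's list, and we identify it by evaluating the formula.

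*The routines.* Take either instance $v$ from section A.3. Given a linear function to be maximized, the routine decodes its test vectors. These are $c$ and the rows of $Z$ in family (i), and the coefficient vector $c$ in family (ii).

If this produces the satisfying assignment, then $v$ is known, and the routine solves the explicit linear problem over $\mathcal U_v$ or $\mathcal W_v$. Otherwise no test vector reveals $v$, and the routine returns the maximizer over the base set. This answer is correct by the inequalities in section A.3. In family (ii) the maximizer is $\tau c/\|c\|$, or zero if $c=0$, so it satisfies $|b^Tv|\le\tau^2$.

The routines can be written down from the formula alone. They obey one fixed polynomial time bound.

*The reduction.* As $d\to\infty$, both $8\tau n^{1/4-\epsilon}$ and $3\tau^2n^{1/2-\epsilon}$ tend to zero. For large $d$, an algorithm with either guarantee in the theorem would return a design with $R<2/5$ with probability at least $2/3$. By section A.3, its last $q^2$ coordinates reveal $v$. Decoding them finds the satisfying assignment, so NP = RP. ∎

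## References

[1] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008), pp. 97–114.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

[3] I. Bárány and Z. Füredi, *Computing the volume is difficult*, Discrete Comput. Geom., 2 (1987), pp. 319–326.

[4] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika, 48 (2001), pp. 63–105.

[6] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[7] A. Chassein and M. Goerigk, *Min-max regret problems with ellipsoidal uncertainty sets*, arXiv:1606.01180, 2016.

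[8] S. Dobzinski and J. Vondrák, *From query complexity to computational complexity*, in Proc. 44th ACM Symposium on Theory of Computing, 2012.

[9] Y. Eldar and N. Merhav, *A competitive minimax approach to robust estimation of random parameters*, IEEE Trans. Signal Process., 52 (2004), pp. 1931–1946.

[10] J. Gastwirth, *On robust procedures*, J. Amer. Statist. Assoc., 61 (1966), pp. 929–948.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] V. Guruswami and M. Sudan, *Improved decoding of Reed–Solomon and algebraic-geometry codes*, IEEE Trans. Inform. Theory, 45 (1999), pp. 1757–1767.

[13] R. Hauser, V. Krishnamurthy, and R. Tütüncü, *Relative robust portfolio optimization*, arXiv:1305.0144, 2013.

[14] D. Hyers and S. Ulam, *Approximately convex functions*, Proc. Amer. Math. Soc., 3 (1952), pp. 821–828.

[15] A. Kasperski and P. Zieliński, *An approximation algorithm for interval data minmax regret combinatorial optimization problems*, Inform. Process. Lett., 97 (2006), pp. 177–180.

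[16] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math., 12 (1960), pp. 363–366.

[17] S.-J. Kim and S. Boyd, *A minimax theorem with applications to machine learning, signal processing, and finance*, SIAM J. Optim., 19 (2008), pp. 1344–1367.

[18] P. Kouvelis and G. Yu, *Robust Discrete Optimization and Its Applications*, Kluwer, 1997.

[19] A. Mastin, P. Jaillet, and S. Chin, *Randomized minmax regret for combinatorial optimization under uncertainty*, arXiv:1401.7043, 2014.

[20] I. Reed, J. Mallett, and L. Brennan, *Rapid convergence rate in adaptive arrays*, IEEE Trans. Aerospace Electron. Systems, 10 (1974), pp. 853–863.

[21] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[22] L. Savage, *The theory of statistical decision*, J. Amer. Statist. Assoc., 46 (1951), pp. 55–67.

[23] L. Valiant and V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci., 47 (1986), pp. 85–93.

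[24] *Inapproximability of minmax regret optimization problems with interval costs*, arXiv:2612.24935, 2026.
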